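# On the Power of Dropout's Non-Convex Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

In logistic regression, dropout adds a penalty that depends on the training feature vectors but not on their labels. Helmbold and Long found that this penalty is not convex, although the whole criterion is, and they separated it from the $L_1$ and $L_2$ penalties. We ask whether any convex penalty can replace it. We show:

- that on certain sources with one relevant feature among $n$, dropout at any rate learns accurate label probabilities from $O(\log n)$ examples, while every convex penalty needs $\Omega(n)$, even one designed after seeing the training feature vectors;
- that on noisy sources the gap survives, for high dropout rates, when an oracle tunes the strength of the convex penalty;
- that for every class of linear classifiers, convex penalties need a sample proportional to the dimension of its linear span, while dropout on a linear expansion of the features is governed by its VC dimension; and
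- that for classification error alone, every penalty has an exact convex substitute. The substitute must depend on the training feature vectors, or the exponential gap returns.

Thus non-convexity is unnecessary for choosing a classifier, but can be worth an exponential factor when the same weights must also give accurate probabilities.

## 1 Introduction

Dropout (Hinton et al., 2012) trains a model on randomly masked inputs. For logistic regression, Wager et al. (2013) showed that its objective is the ordinary loss plus a label-independent penalty. Helmbold and Long (2015) proved that this penalty stays bounded along each coordinate axis and diverges in other directions, so that no convex function approximates it. They interpreted dropout as a way to obtain a non-convex inductive bias from a convex optimization problem.

That interpretation needs a further argument, because very different penalties can lead to equally good predictions. Their examples distinguish dropout from two particular norms. They leave open whether a better convex penalty could do everything that dropout does. A fair rival should also be allowed to depend on the training feature vectors, since dropout's penalty does.

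This paper compares dropout with all such rivals at once. In our sources the features are independent, and the label depends on a single unknown feature. Dropout learns them from $O(\log n)$ examples. The table shows what convex penalties need.

| Goal | Penalty fixed before sampling | Penalty may depend on the training feature vectors |
|---|---|---|
| Accurate probabilities | $\Omega(n)$ examples | $\Omega(n)$ examples (Theorems 4 and 6) |
| Small classification error | $\Omega(n/\log n)$ examples (Theorem 9) | Can match dropout (Theorem 8) |

The lower bounds assume no symmetry, separability, monotonicity or computability of the penalty. They therefore apply well beyond dropout. For example, with $m$ examples and about $\sqrt m$ independent features in $\{-1,0,1\}$, every convex penalty has excess logistic loss $\Omega(1/\sqrt m)$ on some one-sparse model. Up to logarithms, the Lasso's "slow rate" is the best that convex regularization offers.

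The lower bounds share one idea. A penalty that learns many sources must make many single-feature solutions affordable. On the sample from one source, the loss decreases in the direction of some other source's solution. Following these directions leads to a cycle, which the subgradients of a convex function cannot support.

**Related previous work.** Ng (2004) showed that rotationally invariant algorithms need $\Omega(n)$ examples to find one relevant feature, whereas $L_1$ regularization needs logarithmically many under a norm bound. Ghosh et al. (2026) give further lower bounds for rotationally invariant algorithms. Fast rates for sparse logistic regression hold under curvature conditions (van de Geer, 2008; Bach, 2010). Stojanovic et al. (2024) showed that maximum $L_1$-margin classifiers do not fully exploit sparsity.

The bias of convex penalties on large coefficients motivated the non-convex penalties of Fan and Li (2001), and Bellec (2018) quantified it for least squares with a seminorm. Polynomial lower bounds for linear regression are known for separable penalties (Zhang et al., 2017) and preconditioned Lassos (Kelner et al., 2021). Closest in scope are Celentano and Montanari (2022) and Tan et al. (2026), who bound the limiting risk of broad classes of convex penalties in linear regression when dimension and sample size are proportional. We know of no earlier exponential gap in logistic regression that holds against all feature-dependent convex penalties.

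Our cycle argument uses cyclic monotonicity (Rockafellar, 1966) in the manner of revealed preference theory (Afriat, 1967). Lemma 10(d) is an instance of the small-ball method (Koltchinskii and Mendelson, 2015). Theorem 8 uses the familiar fact that strong regularization makes a loss nearly linear (see van Rooyen et al., 2015).

Section 2 gives notation, Section 3 proves the two basic lemmas, and Section 4 describes our notion of separation. Sections 5 and 6 separate dropout from all convex penalties. Section 7 treats general hypothesis classes, and Section 8 treats classification error.

## 2 Preliminaries

A *source* $P$ is a distribution over $(x,y)\in\mathbb R^n\times\{-1,1\}$. A sample consists of $m$ independent draws $(x_i,y_i)$, and $X$ is the $m\times n$ matrix with rows $x_i$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $w_{-j}$ for $w$ with its $j$th coordinate set to zero. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, whose values may change.

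Let $\sigma(z)=1/(1+e^{-z})$ and $\psi(z)=\ln\cosh(z/2)$. The logistic loss is
$$
\ell(z)=\ln(1+e^{-z})=\ln2-\frac z2+\psi(z),
\qquad\text{where}\quad
\frac{z^2}8-\frac{z^4}{192}\le\psi(z)\le\frac{z^2}8. \tag{1}
$$
The training loss is $L(w)=\sum_i\ell(y_i\,w\cdot x_i)$.

Let $q\in(0,1)$ be the dropout probability, and let $p=1-q$. Let $r$ have independent Bernoulli$(p)$ coordinates. The *dropout criterion* is
$$
J_q(w)=\sum_i \mathbf E_r\,\ell\big(y_i\,w\cdot(r\odot x_i)/p\big)=L(w)+\mathrm{reg}_{X,q}(w),
$$
where $\odot$ is the coordinatewise product. By (1), $\mathrm{reg}_{X,q}$ does not depend on the labels.

A *convex penalty* is any proper, lower semicontinuous convex function $R:\mathbb R^n\to\mathbb R\cup\{\infty\}$. This includes closed convex constraints.

We use three measures of performance:

- the *classification error* $\mathrm{er}_P(w)=\Pr(y\,w\cdot x\le0)$;
- the *soft error* $\mathrm{soft}_P(w)=\mathbf E\,\sigma(-y\,w\cdot x)$, which is the average probability that the model assigns to the wrong label;
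- the *excess loss* $\Delta_P(w)=\mathbf E\,\ell(y\,w\cdot x)-\inf_{w'}\mathbf E\,\ell(y\,w'\cdot x)$.

A criterion $J$ need not attain its infimum. For any of these measures $\mathcal E$, we therefore define $\mathcal E[J]$ to be the supremum of $\limsup_t\mathcal E(w^{(t)})$ over all sequences with $J(w^{(t)})\to\inf J$. For a closed convex criterion with a unique minimizer, this is the performance of that minimizer. In general it covers the limit of vanishing weight decay, and any optimization method whose objective values approach the infimum.

## 3 Properties of dropout and of convex penalties

Our first lemma sharpens the argument behind Proposition 3 of Helmbold and Long (2015).

**Lemma 1.** *Suppose that $y_ix_{ij}\ge0$ for all $i$, with strict inequality for some $i$. Suppose also that for each $k\ne j$ the products $y_ix_{ik}$ take both signs. Then along every minimizing sequence of $J_q$, we have $w_j\to+\infty$ while $w_{-j}$ stays bounded.*

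**Proof:** The mask that keeps only feature $k$ gives $J_q(w)\ge pq^{n-1}\ell(y_iw_kx_{ik}/p)$. So every $y_iw_kx_{ik}$ is bounded below along a minimizing sequence. Hence $w_{-j}$ is bounded and $w_j$ is bounded below. If $w_j$ were bounded along a subsequence, a limit point would minimize $J_q$. This is impossible because $J_q$ is strictly decreasing in $w_j$. ∎

The next lemma contains everything that we use about convexity. It holds for any nonnegative, convex, non-increasing loss on $\mathbb R$. A *cycle* is a cyclic permutation $j\mapsto j^+$ of a nonempty set of indices.

**Lemma 2.** *Let $R$ be a convex penalty. For each $j$ in a finite set $S$, let $L_j$ be the training loss on some sample, let $\lambda_j>0$, and suppose that $\mathcal E_j[L_j+\lambda_jR]<\varepsilon$. Then there are vectors $v^j$ with $\mathcal E_j(v^j)<\varepsilon$, and vectors*
$$
u^j=\sum_i\alpha^j_i\,y_ix_i ,
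$$
*with the properties below. The sum is over the $j$th sample, and $-\alpha_i^j$ is a subgradient of the loss at the margin $z_i^j=y_i\,v^j\cdot x_i$. Along every cycle in $S$:*

*(a) If the $\lambda_j$ are equal, then $\sum_j u^j\cdot v^{j^+}\le\sum_j u^j\cdot v^j$.*

*(b) Some $j$ has $u^j\cdot v^{j^+}\le u^j\cdot v^j$.*

*(c) If $R$ is a norm, then $u^j\cdot v^j>0$ whenever $v^j\ne0$. If also every $u^j\cdot v^{j^+}\ge0$, then $\prod_j u^j\cdot v^{j^+}\le\prod_j u^j\cdot v^j$.*

*Moreover, all indices with $u^j=0$ have the same $v^j$.*

**Proof:** If $R$ is a norm, put $R'=R$. Otherwise put $R'=R+\eta\|\cdot\|^2$. Let $v^j$ minimize $L_j+\lambda_jR'$. As $\eta\downarrow0$ these minimizers form a minimizing sequence for $L_j+\lambda_jR$. So one sufficiently small $\eta$ gives $\mathcal E_j(v^j)<\varepsilon$ for all $j$.

The optimality condition supplies $u^j$ of the stated form with
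$$
u^j\cdot(w-v^j)\le\lambda_j\big(R'(w)-R'(v^j)\big)\qquad\text{for all }w.
$$
Take $w=v^{j^+}$. Summing gives (a), and choosing $j$ to maximize $R'(v^j)$ gives (b). For a norm, the same inequality implies $u^j\cdot v^j=\lambda_jR(v^j)$ and $u^j\cdot w\le\lambda_jR(w)$, which give (c). Finally, $u^j=0$ forces $v^j$ to be the unique minimizer of $R'$. ∎

For the logistic loss, $\alpha_i^j=\sigma(-z_i^j)$.

## 4 A definition of separation

One source cannot separate dropout from all convex penalties, since a penalty can encode the answer. We therefore use $n$ sources with a common marginal distribution over $x$. The designer of the penalty knows the family, the marginal and the sample size, but not which source generates the labels. A sequence of such families *exponentially separates* dropout from a set of penalties if dropout reaches any fixed accuracy on each source from $O(\log n)$ examples, while those penalties need $n^{\Omega(1)}$ examples for some fixed accuracy and confidence.

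In Sections 5 and 6 we draw one matrix $X$ and label it according to each source, obtaining training losses $L_1,\dots,L_n$. We show that, with high probability, *every* convex penalty fails on a constant fraction of these problems. By averaging, any rule that chooses a convex penalty from $X$ fails with constant probability on some source.

Helmbold and Long hold the regularization parameter fixed across sources. We begin with that convention and remove it in Section 6.

## 5 Noise-free sources preferred by dropout

Fix $\delta\in(0,1)$. Under $P_j$, the features are independent and uniform on $\{-1,-\delta,\delta,1\}$, and $y=\operatorname{sign}(x_j)$.

The relevant feature is faint on half of the examples, so confident predictions require a weight of order $1/\delta$ or more. Dropout readily pays for this weight. A convex penalty that permits it on many features also permits mixtures of those features, and these overfit the faint examples.

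**Theorem 3.** *Let the features be independent, symmetric, nonzero and finitely valued, and let $y=\operatorname{sign}(x_j)$. If $m\ge\log_2(2n/\gamma)$, then with probability at least $1-\gamma$,*
$$
\mathrm{er}[J_q]=\mathrm{soft}[J_q]=\Delta[J_q]=0\qquad\text{for every }q\in(0,1).
$$

**Proof:** For $k\ne j$, the products $y_ix_{ik}$ all have the same sign with probability $2^{1-m}$. So Lemma 1 applies with probability at least $1-\gamma$. It implies that $y\,w\cdot x\to\infty$ at each point of the finite support. ∎

Convex penalties need exponentially more examples.

**Theorem 4.** *Let $C\le m\le cn$ and $\delta\le c/\sqrt n$. With probability at least $1-e^{-cn}$ over $X$, every convex penalty $R$ satisfies*
$$
\mathrm{soft}_{P_j}[L_j+R]\ge c
$$
*for at least $cn$ indices $j$. If $R$ is a norm, the same holds for $L_j+\lambda_jR$ with arbitrary $\lambda_j>0$.*

Theorem 4 is proved in Appendix B. It also bounds the excess loss, because $\ell(z)\ge\sigma(-z)$. The condition $m\ge C$ loses nothing: there are only $2^m$ labelings of $X$, and by (2) below a weight vector is accurate for at most one source.

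## 6 Noisy sources preferred by dropout

Fix $\delta\in(0,1]$. Under $Q_j$, the features are independent with uniformly random signs. Each magnitude is chosen uniformly from the list $0,\delta,1$. The label is $\operatorname{sign}(x_j)$ if $x_j\neq0$, and a fair coin otherwise. We call an example with $x_j=0$ a *tie*. The infimum of the expected loss is $(\ln2)/3$. When labeling $X$, we use the same $m$ coins for all sources.

A good model must now be confident when the relevant feature is present and undecided when it is absent. Raising the dropout rate shrinks the irrelevant weights while leaving the relevant one free to grow.

**Theorem 5.** *For every $j$ and $\delta$, with probability at least $1-2ne^{-m/144}-e^{-n/2}$:*

*(a) if $p\le1/n$, then $\Delta_{Q_j}[J_q]\le Cp^2n^2$;*

*(b) if $m\ge Cn$ and $p\le1/2$, then $\Delta_{Q_j}[J_q]\le Cp^2\,n/m$.*

No convex penalty can act so selectively, whatever its strength.

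**Theorem 6.** *Let $m,n\ge C$. Suppose either that $\delta\le c/\sqrt n$, or that $m\ge n$ and $\delta\le\sqrt m/n$. With probability at least $1-e^{-cn}$, every convex penalty $R$ and all $\lambda_1,\dots,\lambda_n>0$ satisfy*
$$
\Delta_{Q_j}[L_j+\lambda_jR]\ge c\min\{1,n/m\}
$$
*for at least $cn$ indices $j$.*

Theorems 5 and 6 are proved in Appendices C and D.

### Discussion

The parameter $\lambda_j$ may be chosen with knowledge of the labels and the true source, so Theorem 6 covers cross-validation. With Theorem 5(a), it gives an exponential separation. With Theorem 5(b), it shows that dropout wins by any desired factor at a rate $q$ that does not depend on $n$.

The lower bound is nearly tight. Constrain $\|w\|_1\le B$, where $B=(\ln m)/\delta$. The vector $Be_j$ has excess loss at most $1/m$, so the standard Rademacher bound (Kakade et al., 2008) gives expected excess loss
$$
O\big(1/m+B\sqrt{(\ln n)/m}\big).
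$$
For $\delta\ge1/\sqrt m$ and $n=\lfloor\sqrt m/\delta\rfloor$, Theorem 6 gives $\Omega(1/(\delta\sqrt m))$ for every convex penalty. The case $\delta=1$ is the example in the introduction.

The lower bound also does not depend on the best weight being infinite. Appendix D extends it to the ordinary logistic models $\Pr(y=1\mid x)=\sigma(\beta x_j)$ with $\beta=4\ln(mn)/\delta$.

## 7 General classes of linear classifiers

Let $H\subseteq\mathbb R^n$ be a set of weight vectors. Call a source *realizable* if some $h\in H$ has $y\,h\cdot x>0$ almost surely. Let $d=\dim\operatorname{span}H$, and let $V$ be the VC dimension of the sets $\{x:h\cdot x>0\}$ for $h\in H$.

We adapt dropout to $H$ as follows. Among the $h\in H$ for which $Xh$ has no zero entry, choose one representative for each sign pattern of $Xh$, identifying opposite patterns. Call them $h_1,\dots,h_M$, and run dropout on the features $(h_1\cdot x,\dots,h_M\cdot x)$. The result is a linear model in $x$. Its criterion is convex, and its penalty does not depend on the labels.

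**Theorem 7.** *(a) For every realizable source and every $q\in(0,1)$, with probability at least $1-\gamma$ this method has soft error at most*
$$
C\,\frac{V\ln(2m)+\ln(2/\gamma)}m .
$$

*(b) There are $d$ realizable sources with a common marginal for which the conclusion of Theorem 4 holds, with $d$ in place of $n$, whenever $C\le m\le cd$.*

**Proof:** (a) Exactly one representative has the sign pattern of the labels or its opposite. Let $h$ be that representative, signed to agree with the labels. By Lemma 1, its weight tends to infinity while all other weights stay bounded. The limiting soft error is therefore at most $\Pr(y\,h\cdot x\le0)$. With probability $1-\gamma$, all consistent hypotheses in a class of VC dimension $V$ have error at most $C(V\ln(2m)+\ln(2/\gamma))/m$ (Blumer et al., 1989). Apply this to $H$ and to $-H$, on the points $yx$.

(b) Choose linearly independent $g_1,\dots,g_d\in H$, with dual basis $g_1^*,\dots,g_d^*$ in their span. Draw $\xi\in\mathbb R^d$ as in Section 5 with $\delta=c/\sqrt d$, and put $x=\sum_k\xi_kg_k^*$. The source with $y=\operatorname{sign}(\xi_j)$ is realized by $g_j$. Define $(Tw)_k=w\cdot g_k^*$, so that $w\cdot x=(Tw)\cdot\xi$. The soft errors, the margins and the products $u^j\cdot v^k$ in Lemma 2 depend on the weights only through their predictions. So Appendix B applies to the vectors $Tv^j$ and the features $\xi$. ∎

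Restricting $w$ to the span of $H$ already leaves a class of VC dimension $d$. Thus, in the worst case, a convex penalty learns probabilities no faster than this dimension suggests. For $k$-sparse classifiers, $V=O(k\log n)$ while $d=n$.

## 8 Classification error

Classification error ignores the length of the weight vector. This freedom is enough to make every penalty convex.

**Theorem 8.** *For every $X$ and every proper function $R:\mathbb R^n\to\mathbb R\cup\{\infty\}$, there are a number $s>0$ and a convex penalty $\widetilde R$ with the following property. For every labeling $y$ for which $L+R$ has a unique minimizer $w_y$, the criterion $L+\widetilde R$ has the unique minimizer $s\,w_y$.*

**Proof:** By (1),
$$
L(w)=m\ln2+A(w)-\mu_y\cdot w,\qquad A(w)=\sum_i\psi(w\cdot x_i),\qquad \mu_y=\tfrac12\sum_iy_ix_i .
$$
Let $G=A+R$, and let $W$ be the finite set of the vectors $w_y$, which we may assume is nonempty. By uniqueness and finiteness, there is a $\kappa>0$ such that
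$$
G(w)-\mu_y\cdot w\ \ge\ G(w_y)-\mu_y\cdot w_y+\kappa\|w-w_y\|
$$
for all $w\in W$ and all the labelings under consideration.

Let $\widetilde G$ be the convex envelope of the restriction of $G$ to $W$, equal to $\infty$ outside $\operatorname{conv}W$. The right side above is convex in $w$. So the inequality holds throughout $\operatorname{conv}W$ with $\widetilde G$ on the left, and $\widetilde G(w_y)=G(w_y)$.

Put $\widetilde R(v)=s\,\widetilde G(v/s)$. Since $\nabla A(0)=0$ and $\nabla A$ is Lipschitz, there is a $K_0$, independent of $s$, such that $|A(sw)-A(sw_y)|\le K_0s^2\|w-w_y\|$ on $\operatorname{conv}W$. Therefore
$$
(L+\widetilde R)(sw)-(L+\widetilde R)(sw_y)\ge(s\kappa-K_0s^2)\,\|w-w_y\|.
$$
Any sufficiently small $s$ works. ∎

Taking $R=\mathrm{reg}_{X,q}$ reproduces dropout's classifier whenever its criterion has a unique minimizer. Adding arbitrarily small weight decay covers all labelings. The substitute is underconfident by the factor $s$, and Theorems 4 and 6 show that in general no choice of convex penalty avoids a loss of accuracy in the probabilities.

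The substitute depends on $X$. This is unavoidable, even if the marginal distribution is known. Let $\rho=150(\ln n)/n$. Under $P'_j$, the features are independent and symmetric. Each has magnitude $n^3$ with probability $\rho$, and otherwise has magnitude $n^{-4}$ or $1$ with equal probability. The label is $\operatorname{sign}(x_j)$. Theorem 3 applies to these sources.

**Theorem 9.** *Let $1\le m\le n/(1500\ln n)$, and draw an independent sample of size $m$ from each $P'_j$. With probability at least $1-e^{-cn}$, for every nonnegative, convex, non-increasing loss and every convex penalty $R$,*
$$
\mathrm{er}_{P'_j}[L_j+R]\ge1/20
$$
*for at least $n/2$ indices $j$. If $R$ is a norm, the same holds for $L_j+\lambda_jR$ with arbitrary $\lambda_j>0$.*

Theorem 9 is proved in Appendix E. It includes the hinge and exponential losses.

## 9 Conclusions

Helmbold and Long suggested that dropout has the inductive bias of a non-convex penalty. For predicting probabilities, this holds in a strong form: dropout can need exponentially fewer examples than every convex penalty. For classification, a convex penalty can reproduce dropout exactly, and the indispensable property is dependence on the training feature vectors.

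Our upper bounds concern the limit of training and give no bound on optimization time. They also rely on a feature that never has the wrong sign, and the expansion in Section 7 may be exponentially large in $V$. Our lower bounds concern the weights returned by penalized training. As Theorem 8 shows, they do not apply if the weights are rescaled afterwards.

It would be interesting to know whether an efficient feature-noising scheme can beat all convex penalties on general sparse logistic models, where the relevant features may disagree.

## References

S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review*, 8, 1967.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

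A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50, 2022.

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *JASA*, 96, 2001.

A. Ghosh, B. Yu, M. K. Warmuth, and P. L. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.

D. P. Helmbold and P. M. Long. On the inductive bias of dropout. *JMLR*, 16, 2015. arXiv:1412.4736.

G. E. Hinton, N. Srivastava, A. Krizhevsky, I. Sutskever, and R. R. Salakhutdinov. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580, 2012.

S. M. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *NIPS*, 2008.

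J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17, 1966.

S. Stojanovic, K. Donhauser, and F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. *ALT*, 2024.

B. Tan, A. Yang, and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

S. van de Geer. High-dimensional generalized linear models and the Lasso. *Annals of Statistics*, 36, 2008.

B. van Rooyen, A. K. Menon, and R. C. Williamson. Learning with symmetric label noise: the importance of being unhinged. *NIPS*, 2015.

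R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

S. Wager, S. Wang, and P. Liang. Dropout training as adaptive regularization. *NIPS*, 2013.

Y. Zhang, M. J. Wainwright, and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11, 2017.

## A Facts about random feature vectors

**Lemma 10.** *Let the entries of a vector $\xi$ and of an $m\times n$ matrix $X$ be i.i.d., symmetric, at most $1$ in magnitude, and of magnitude $1$ with probability at least $1/3$. Put $c_0=1/125$. There are absolute constants $K\ge1$ and $c_1\in(0,1)$ such that:*

*(a) $\Pr(b\cdot\xi\ge\|b\|/3)\ge c_0$ for every $b$.*

*(b) For each fixed $b$, $\|X^\top b\|\le2\sqrt n\,\|b\|$ with probability at least $1-e^{-n/2}$.*

*(c) $\|X\|\le K\sqrt{\max\{m,n\}}$ with probability at least $1-2e^{-n}$.*

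*(d) If $m\le c_1n$, then with probability at least $1-e^{-cn}$, for every $b\in\mathbb R^m$ at least $c_0n/2$ coordinates of $X^\top b$ are at least $\|b\|/3$.*

**Proof:** We may assume $b\ne0$.

(a) We have $\mathbf E(b\cdot\xi)^2\ge\|b\|^2/3$ and $\mathbf E(b\cdot\xi)^4\le3\|b\|^4$. The Paley–Zygmund inequality gives $\Pr(|b\cdot\xi|\ge\|b\|/3)\ge4/243$. Now use symmetry.

(b) By Hoeffding's lemma, each coordinate $Z$ of $X^\top b$ satisfies $\mathbf Ee^{tZ}\le e^{t^2\|b\|^2/2}$. Hence $\mathbf E\exp(Z^2/(4\|b\|^2))\le\sqrt2$. Independence and Markov's inequality bound the failure probability by $(\sqrt2/e)^n$.

(c) With probability at least $1-2e^{-t^2}$, we have $\|X\|\le C(\sqrt m+\sqrt n+t)$ (Vershynin, 2018, Theorem 4.4.5). Take $t=\sqrt n$.

(d) The columns of $X$ are $n$ independent points in $\mathbb R^m$, where halfspaces have VC dimension $m+1$. So the largest difference between the frequency and the probability of a halfspace has expectation at most $C\sqrt{(m+1)/n}$ (Vershynin, 2018, Theorem 8.3.23). For small $c_1$, McDiarmid's inequality makes this difference at most $c_0/2$ with the stated probability. Now apply (a). ∎

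## B Proof of Theorem 4

**Accurate weight vectors.** Consider the examples with $|x_j|=\delta$. Lemma 10(a) gives
$$
\mathrm{soft}_{P_j}(w)\ge\frac{c_0}2\,\sigma\big(\|w_{-j}\|/3-\delta w_j\big).
$$
Since $\sigma(-1)>1/4$,
$$
\mathrm{soft}_{P_j}(w)<c_0/8\quad\Longrightarrow\quad\delta w_j\ge1+\|w_{-j}\|/3. \tag{2}
$$

**The event.** Call column $j$ *typical* if at least $m/4$ of its entries have magnitude $\delta$. For $m\ge C$, a column is atypical with probability at most $c_0/8$. So with probability $1-e^{-cn}$, at most $c_0n/4$ columns are atypical and the conclusions of Lemma 10(c) and (d) hold. Fix such an $X$, and assume $\delta\le1/(51K\sqrt n)$.

Suppose that fewer than $c_0n/4$ of the criteria have soft error at least $c_0/8$. Let $S$ consist of the remaining indices whose columns are typical. Then $S$ omits fewer than $c_0n/2$ indices. Apply Lemma 2 to $S$, and define
$$
\tau_j=\delta v^j_j,\qquad a_j=\Big(\frac1m\sum_i(\alpha_i^j)^2\Big)^{1/2},\qquad\zeta_j=\ln\frac e{a_j}.
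$$
By (2), $\tau_j\ge1$ and $\|v^j_{-j}\|\le3\tau_j$.

**An upper bound on $u^j\cdot v^j$.** Each margin satisfies $z_i^j\le\ln(e/\alpha_i^j)$. The function $a\ln(e/a)$ is concave and increasing on $(0,1]$. Hence
$$
u^j\cdot v^j=\sum_i\alpha_i^jz_i^j\le m\,a_j\zeta_j. \tag{3}
$$

Next, $\|Xv^j_{-j}\|\le3K\tau_j\sqrt n$. So at most $m/8$ examples have $|x_i\cdot v^j_{-j}|>9K\tau_j\sqrt{n/m}$. Because column $j$ is typical, at least $m/8$ examples have margin at most $10K\tau_j\sqrt{n/m}$. It follows that
$$
a_j\ge\frac1{2\sqrt8}\exp\big(-10K\tau_j\sqrt{n/m}\big),
$$
and therefore
$$
\zeta_j\le13K\tau_j\sqrt{n/m}. \tag{4}
$$

**A successor for each index.** We have $u^j=X^\top b$, where $b_i=\alpha^j_iy_i$ and $\|b\|=\sqrt m\,a_j$. By Lemma 10(d), some $k\in S$ has $u^j_k\ge\sqrt m\,a_j/3$. Set $j^+=k$. Since $\|u^j\|\le K\sqrt{mn}\,a_j$,
$$
u^j\cdot v^k\ \ge\ \sqrt m\,a_j\tau_k\Big(\frac1{3\delta}-3K\sqrt n\Big)\ \ge\ 14K\sqrt{mn}\,a_j\tau_k. \tag{5}
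$$
By (4), this exceeds $m\,a_j\zeta_k$.

**The contradiction.** Iterating $j\mapsto j^+$ in the finite set $S$ produces a cycle. Since $\zeta_j$ is a decreasing function of $a_j$, the rearrangement inequality and (3) give, along this cycle,
$$
\sum_ju^j\cdot v^{j^+}>m\sum_ja_j\zeta_{j^+}\ge m\sum_ja_j\zeta_j\ge\sum_ju^j\cdot v^j.
$$
This contradicts Lemma 2(a). If $R$ is a norm, the same estimates give
$$
\prod_ju^j\cdot v^{j^+}>\prod_jm\,a_j\zeta_j\ge\prod_ju^j\cdot v^j,
$$
which contradicts Lemma 2(c). ∎

## C Proof of Theorem 5

For each $k\ne j$ and each $s\in\{-1,1\}$, an example is a tie with $y_ix_{ik}=s$ with probability at least $1/18$. By the Chernoff bound, with probability at least $1-2ne^{-m/144}$ there are at least $m/36$ examples of each such kind, and column $j$ is nonzero.

On this event Lemma 1 applies. Along a minimizing sequence, the population loss away from ties tends to zero. Thus (1) gives
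$$
\limsup\Delta_{Q_j}(w)=\tfrac13\limsup\mathbf E\,\psi(w_{-j}\cdot x)\le\tfrac1{24}\limsup\|w_{-j}\|^2. \tag{6}
$$

**Part (a).** Since $J_q$ is strictly decreasing in $w_j$, a minimizing sequence eventually has $J_q(w)\le J_q(0)=m\ln2$. Counting only the masks that keep at most one feature gives
$$
J_q(w)\ge q^nm\ln2+pq^{n-1}\sum_{k\ne j}\frac m{36}\cdot\frac{|w_k|}p.
$$
For $p\le1/n$, we have $1-q^n\le pn$ and $q^{n-1}\ge1/e$. Hence $\|w_{-j}\|_1\le72pn$, and (6) proves (a).

**Part (b).** Let $\omega_i=1$ on ties and $\omega_i=q$ otherwise. For $v$ with $v_j=0$, define
$$
F(v)=\sum_i\omega_i\,\mathbf E_r\,\ell\big(y_i\,v\cdot(r\odot x_i)\big).
$$
As $w_j\to\infty$, $J_q(w)$ decreases to $F(w_{-j}/p)$. So every limit point of $w_{-j}/p$ along a minimizing sequence minimizes $F$. By (1),
$$
F(v)-F(0)=\sum_i\omega_i\,\mathbf E_r\,\psi\big(v\cdot(r\odot x_i)\big)-\frac p2\,g\cdot v,
\qquad g=\sum_i\omega_iy_i(x_i)_{-j}.
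$$
Condition on column $j$ and the labels. Lemma 10(b) gives $\|g\|\le2\sqrt{mn}$ with probability at least $1-e^{-n/2}$.

Suppose $\|v\|\le1$. Let $r'$ be an independent copy of $r$, and let $T=\frac12\,v\cdot((r-r')\odot x_i)$. Then
$$
\mathbf ET^2=\frac{pq}2\|v\odot x_i\|^2\le\frac18,
\qquad
\mathbf ET^4\le3(\mathbf ET^2)^2+\frac14\mathbf ET^2\le\mathbf ET^2.
$$
Since $\psi$ is even and convex, (1) gives
$$
\mathbf E_r\,\psi\big(v\cdot(r\odot x_i)\big)\ge\mathbf E\,\psi(T)\ge\frac{pq}{18}\|v\odot x_i\|^2.
$$
Each feature $k\ne j$ has magnitude $1$ on at least $m/18$ ties. Summing over ties and using $q\ge1/2$,
$$
F(v)-F(0)\ge p\Big(\frac m{648}\|v\|^2-\sqrt{mn}\,\|v\|\Big).
$$
This is positive on the sphere of radius $650\sqrt{n/m}$, which is at most $1$ when $m\ge Cn$. By convexity, every minimizer of $F$ lies inside that sphere. Now (6) proves (b). ∎

## D Proof of Theorem 6

Apply (1) to the ties, and Jensen's inequality to the examples where the magnitude $\delta$ was chosen for $x_j$. This gives
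$$
3\Delta_{Q_j}(w)\ge\mathbf E\,\psi(w_{-j}\cdot x)+\ell(\delta w_j)\ge c_0\,\psi(\|w_{-j}\|/3)+\ell(\delta w_j).
$$
So for all sufficiently small $\varepsilon$, writing $\Lambda=\ln(1/(4\varepsilon))\ge1$,
$$
\Delta_{Q_j}(w)<\varepsilon\quad\Longrightarrow\quad\|w_{-j}\|^2\le C\varepsilon\ \text{ and }\ \delta w_j\ge\Lambda. \tag{7}
$$

In each case below, we choose $\varepsilon$ and suppose that fewer than $c_0n/4$ criteria have excess loss at least $\varepsilon$. We apply Lemma 2 to a set $S$ of the remaining indices. We then find, for each $j\in S$, an index $k\in S$ with
$$
u^j\cdot v^k>u^j\cdot v^j. \tag{8}
$$
The resulting cycle contradicts Lemma 2(b).

**Case 1: $m\le c_1n$.** Here $\delta\le c/\sqrt n$. Choose a constant $\varepsilon$ for which (7) gives $\|w_{-j}\|\le1\le\delta w_j$. Use the event, the set $S$ and the notation of Appendix B, now calling a column typical if it has at least $m/4$ zeros.

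Inequalities (3) and (5) hold unchanged. On ties, the margin depends only on $v^j_{-j}$, whose norm is at most $1$. So the proof of (4) now gives $\zeta_j\le13K\sqrt{n/m}$. Since $\tau_k\ge1$, (3) and (5) imply (8).

**Case 2: $m>c_1n$.** Either hypothesis on $\delta$ gives $\delta\le\sqrt m/n$. Let $\varepsilon=\theta n/m$ for a small constant $\theta$. In the estimates below, $C$ does not depend on $\theta$.

For source $j$, let $\bar b_i=y_i/2$ on ties and $\bar b_i=0$ elsewhere. Put $\bar u=X^\top\bar b$, so that $\bar u_j=0$. The other columns are independent of $\bar b$. By Lemma 10(a)–(c), Hoeffding's inequality and a union bound, with probability $1-e^{-cn}$ we have $\|X\|\le C\sqrt m$ and, for every $j$:

- there are at least $m/4$ ties, so $\|\bar b\|\ge\sqrt m/4$;
- $\|\bar u\|\le\sqrt{mn}$;
- at least $c_0n/2$ coordinates of $\bar u$ are at least $\sqrt m/12$.

Let $S$ contain all indices with excess loss below $\varepsilon$, and fix $j\in S$. Write
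$$
h_i=x_i\cdot v^j_{-j},\qquad s_i=v^j_j\,|x_{ij}|,\qquad b_i=\alpha_i^jy_i.
$$
By (7), $\sum_ih_i^2\le C\theta n$, and $s_i\ge\Lambda$ away from ties. Since $\sigma$ is $\frac14$-Lipschitz, every example satisfies $|b_i-\bar b_i|\le4\varepsilon+|h_i|/4$. Therefore
$$
\|u^j-\bar u\|^2\le\|X\|^2\,\|b-\bar b\|^2\le C\theta\,mn.
$$
For small $\theta$, it follows that $\|u^j\|\le2\sqrt{mn}$, and that at least $c_0n/4$ coordinates of $u^j$ are at least $\sqrt m/24$. One of these coordinates, $k$, lies in $S$. By (7),
$$
u^j\cdot v^k\ge\frac{\sqrt m}{24}\cdot\frac\Lambda\delta-C\sqrt{mn\varepsilon}\ge\frac{n\Lambda}{24}-C\sqrt\theta\,n. \tag{9}
$$

To bound $u^j\cdot v^j$, we use the following inequality, valid for $s\ge0$:
$$
s\,\sigma(|h|-s)\le s\,e^{1-s}+2h^2.
$$
It is immediate when $|h|\le1$. When $|h|>1$ and $s\le2|h|$, the left side is at most $2h^2$. When $|h|>1$ and $s>2|h|$, it is at most $se^{-s/2}<1$.

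Since $se^{-s}$ decreases for $s\ge1$, we obtain
$$
u^j\cdot v^j=\sum_i\alpha_i^js_i+u^j\cdot v^j_{-j}\le4e\,m\varepsilon\Lambda+2\sum_ih_i^2+C\sqrt\theta\,n\le C\sqrt\theta\,n\Lambda.
$$
For small $\theta$, this and (9) give (8). ∎

**Finite true weights.** Suppose instead that $\Pr(y=1\mid x)=\sigma(\beta x_j)$ with $\beta\delta=4\ln(mn)$. All $mn$ labels can be coupled to agree with those above, except with probability $(mn)^{-3}$.

The excess loss is now an average of nonnegative Kullback–Leibler divergences, and the contribution of the ties is unchanged. The examples with magnitude $\delta$ contribute at least
$$
\tfrac13\big[(1-\eta)\,\ell(\delta w_j)-\mathrm{Ent}(\eta)\big],
$$
where $\eta=\sigma(-\beta\delta)\le(mn)^{-4}$ and the binary entropy $\mathrm{Ent}(\eta)$ is at most $(mn)^{-2}$. For $n\ge C$ this entropy is at most $\varepsilon/10$, so (7) still holds. The rest of the proof is unchanged.

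## E Proof of Theorem 9

The hypothesis on $m$ gives $m\rho\le1/10$. Call a feature value of magnitude $n^3$ a *burst*.

**Accurate weight vectors.** Suppose $|w_k|\ge n^{-4}w_j$ for some $k\ne j$. Then the margin is nonpositive whenever all of the following hold:

- $|x_j|=n^{-4}$;
- $y\,w_kx_k\le-|w_k|$;
- the remaining features make a nonpositive contribution to the margin.

These events are independent, with probabilities at least $0.45$, $1/4$ and $1/2$. Hence
$$
\mathrm{er}_{P'_j}(w)<1/20\quad\Longrightarrow\quad|w_k|<n^{-4}w_j\ \text{ for all }k\ne j. \tag{10}
$$
In that case $w_j>0$, and $|w_{-j}\cdot x|\le w_j$ throughout the support.

**The event.** Call $j$ *ordinary* if feature $j$ has no burst in the $j$th sample. These events are independent and have probability at least $9/10$. So with probability $1-e^{-cn}$, at least $4n/5$ indices are ordinary.

For $k\ne j$, let $E(j,i,k)$ be the event that, in the $j$th sample, $y_ix_{ik}=n^3$ and feature $k$ has no other burst. Its probability is at least $0.45\rho$. For any fixed choice of one example $i(j)$ for each $j$, the events $E(j,i(j),k)$ are independent.

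Let $N=\lceil n/10\rceil+1$. There are at most $(nm)^N$ ways to list $N$ distinct indices and choose an example for each. So the probability that some such list has no event $E(j,i(j),k)$ with $k$ earlier than $j$ is at most
$$
(nm)^N\exp\Big(-0.45\,\rho\binom N2\Big)\le n^{-N}.
$$
Assume that this does not happen. Then, for any $N$ indices and any choices $i(j)$, the directed graph with an edge $j\to k$ whenever $E(j,i(j),k)$ holds has a cycle.

**The contradiction.** Suppose that $N$ ordinary indices have error below $1/20$, and apply Lemma 2 to them. Put $t_j=v^j_j$ and $a_j=\max_i\alpha_i^j$, and let $i(j)$ attain this maximum. Take a cycle in the corresponding graph.

By (10) and ordinariness, every margin satisfies $z_i^j\le2t_j$. By (10) and the definition of an edge,
$$
u^j\cdot v^{j^+}\ge(n^3-2m)\,a_jt_{j^+}. \tag{11}
$$
If $R$ is a norm, then $0<u^j\cdot v^j\le2m\,a_jt_j$. Multiplying (11) around the cycle contradicts Lemma 2(c).

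For general $R$, let $M=\max_ja_jt_{j^+}$ over the cycle. The cycle has at least two indices, and their vectors $v^j$ are distinct by (10). By the last statement of Lemma 2, $M>0$.

We claim that every term $\alpha z=\alpha_i^jz_i^j$ is at most $2M$. We may assume $z>0$. Starting from $j$, let $k$ be the first index on the cycle with $t_{k^+}\ge z/2$. Such an index exists because $t_j\ge z/2$. If $k=j$, then $a_k\ge\alpha$. Otherwise $t_k<z/2$, so all margins in the $k$th sample are smaller than $z$, and convexity of the loss again gives $a_k\ge\alpha$. In both cases $\alpha z\le2a_kt_{k^+}\le2M$.

The claim and (11) give
$$
\sum_ju^j\cdot v^j\le2mnM<(n^3-2m)M\le\sum_ju^j\cdot v^{j^+},
$$
contradicting Lemma 2(a). So at most $\lceil n/10\rceil$ ordinary indices have error below $1/20$. At least $4n/5-\lceil n/10\rceil\ge n/2$ indices therefore have error at least $1/20$. ∎
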